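\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\CSP}{\mathsf{CSP}}
\newcommand{\Tab}{\mathsf{Table}}
\newcommand{\ear}{\mathsf{ear}}
\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W[1]}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\Reg}{\textup{\textsc{Regular}}}
\newcommand{\AllDiff}{\textup{\textsc{AllDifferent}}}

\title{A Structural Dichotomy for Propagated\\ Global Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A solver reaches a global constraint through a propagator, or only through a
check on complete assignments. We determine when this makes a problem harder
than one with explicit tables on the same hypergraph. The answer is given by a
linear programming parameter, the \emph{ear number} $w$. If domains and tables
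have size at most $N$, then any instance mixing tables, checks and generalised
arc consistency propagators reduces to table instances on the same hypergraph,
in time $N^{O(w+1)}$ times a polynomial in the size of the hypergraph. On every
hypergraph with $w>0$, a black-box algorithm needs $N^w$ calls to the
constraints for infinitely many $N$.

We deduce a classification of the recursively enumerable classes of
hypergraphs, over unbounded domains. It holds for every catalogue of
polynomial-time constraints that includes \Reg\ (and, if checks occur,
conjunctions of two \Reg\ constraints). If all constraints have propagators
and $\FPT\neq\Wone$, the problem is solvable in polynomial time exactly when
the ear number and the incidence treewidth are bounded. This answers a question
of Green and Jefferson. If checks and tables of any arity are also present,
then under the Exponential Time Hypothesis the problem is fixed-parameter
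tractable exactly when the ear number and the submodular width are bounded.
\end{abstract}

\section{Introduction}

The structural theory of constraint satisfaction asks which patterns of overlap
between constraints make a problem easy. Much is known when each constraint is
a table of allowed assignments. Under standard complexity assumptions,
treewidth governs polynomial-time solvability for bounded arity~\cite{Grohe},
and submodular width governs fixed-parameter tractability for unbounded
arity~\cite{Marx}.

Solvers, however, depend on global constraints such as \AllDiff~\cite{Regin}
and \Reg~\cite{Pesant}, whose tables would be exponentially long. Such a
constraint is supplied as a \emph{propagator}, a procedure that removes
unsupported values from the current domains. It enforces \emph{generalised arc
consistency} (GAC) if it removes all of them. One constraint with a fast GAC
propagator is easy to solve. Whether several are easy to solve together cannot
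be read off from the usual widths.

\begin{example}\label{ex:running}
Take variables $x_1,\dots,x_n,y_1,\dots,y_n$ with domain $\{1,\dots,n\}$, where
$n\ge2$, and the following constraints:
\begin{itemize}
\item $C_0$ is \AllDiff\ on $\{x_1,\dots,x_n\}$;
\item $C_i$ is a table on $\{x_i,y_i\}$, for $1\le i\le n$;
\item $C_{n+1}$ is a constraint on $\{y_1,\dots,y_n\}$.
\end{itemize}
If $C_{n+1}$ is a table, we can try each of its rows and run the propagator of
$C_0$, which takes polynomial time. If $C_{n+1}$ is a second \AllDiff, the
problem is three-dimensional matching, which is NP-complete. Both versions have
the same hypergraph, and its incidence graph has treewidth two.
\end{example}

Green and Jefferson~\cite{GJ} asked which structures are tractable when
propagation is the only operation available. They classified two weaker kinds
of propagator and obtained partial results for GAC. Chen and Grohe~\cite{CG}
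proved dichotomies for two particular succinct representations. Cohen, Jeavons,
Thorstensen and \v{Z}ivn\'y~\cite{CJTZ} found a tractable class that is
independent of the representation, by requiring overlapping constraints to
distinguish only a few classes of assignments. They asked what other
restrictions would suffice. Thorstensen~\cite{Thor} transferred decomposition
methods from tables to global constraints when certain subproblems have few
solutions, and asked for a dichotomy. Cohen and Jeavons~\cite{CJ} studied the
instances that GAC decides by itself.

Here we give a condition on the structure that is both necessary and sufficient
for transferring tractability from tables. We allow any mixture of tables,
constraints with GAC propagators, and constraints that can only be checked. An
\emph{ear} of a propagated constraint is a path that joins two of its variables
through other constraints. The \emph{ear number} measures how many ears of one
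constraint can be packed fractionally when each variable and each table has
capacity one. If it is bounded, then global constraints are no harder than
tables on the same hypergraph (Theorem~\ref{thm:reduction}). If it is
unbounded, then no polynomial number of calls to the constraints is enough
(Theorem~\ref{thm:calls}). Neither statement uses a complexity assumption. For
recursively enumerable classes and unbounded domains we also prove
$\Wone$-hardness, using constraints given by automata
(Theorem~\ref{thm:hard}). Together with the known results for tables, this
yields the conditional classifications in Section~\ref{sec:classification}.

Our algorithm replaces the global constraints, one at a time, by short tables
of representative assignments. To treat one constraint it fixes enough
variables to separate the parts of the instance attached to that constraint,
which is a local form of cutset conditioning~\cite{Dechter}. There are two
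difficulties. The attached parts may contain other global constraints, whose
own cutsets cross the first. We show that there is always an order in which
only a bounded number of these parts contain an untreated constraint. Also, a
small ear number does not provide a cutset with few variables. We show that it
does provide a short list of cutsets, with values, that covers every solution.

\section{Tables, Propagators and Checks}

We begin by making precise what an algorithm may know about a constraint.

\begin{definition}[CSP instance]
An instance has a finite set $V$ of variables, each with an explicitly listed
non-empty domain $D(v)$, and a finite list of constraints. An \emph{assignment}
of $X\subseteq V$ chooses a value in $D(v)$ for each $v\in X$. A
\emph{constraint} has a non-empty scope $e\subseteq V$ and a set $R_e$ of
satisfying assignments of $e$. A \emph{solution} is an assignment $\sigma$ of
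$V$ with $\sigma|_e\in R_e$ for every constraint.
\end{definition}

We assume that each variable lies in some scope. The domains are part of the
input and may be arbitrarily large.

\begin{definition}[Types of constraint]
Each constraint has one of three types.
\begin{itemize}
\item A \emph{table} constraint is given by listing $R_e$.
\item A \emph{propagated} constraint is given by a procedure that takes
non-empty sets $L(v)\subseteq D(v)$, for $v\in e$. For each $v\in e$ it returns
the values taken at $v$ by the members of $R_e$ that lie in the \emph{box}
$\prod_{v\in e}L(v)$.
\item A \emph{checked} constraint is given by a procedure that decides whether
an assignment of $e$ belongs to $R_e$.
\end{itemize}
One use of either procedure is a \emph{call}.
\end{definition}

Propagated constraints are those with GAC propagators. By fixing the variables
one at a time, we can find a satisfying assignment in a box, or learn that
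there is none, with at most $|e|$ calls. Checked constraints whose procedure
runs in polynomial time are the global constraints of~\cite{CJTZ}.

\begin{example}[Regular]\label{ex:regular}
A \Reg\ constraint is described by an ordering of its scope and a deterministic
finite automaton. It is satisfied when the automaton accepts the values read in
that order. It has a polynomial-time GAC propagator~\cite{Pesant}. A table can
be turned into a \Reg\ constraint in polynomial time by storing its rows in a
prefix tree.
\end{example}

\begin{definition}[Catalogue]
A \emph{catalogue} is a set of constraints, each with a finite description and
marked as propagated or checked. It is \emph{efficient} if one polynomial-time
algorithm answers all calls, given the description. It is \emph{rich} if it
contains
\begin{itemize}
\item every \Reg\ constraint, as a propagated constraint, and
\item every conjunction of two \Reg\ constraints with the same scope, possibly
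in different orders, as a checked constraint,
\end{itemize}
with descriptions computable in polynomial time from the automata.
\end{definition}

Richness is used only for hardness, and its second clause is irrelevant to
instances without checked constraints. Our algorithm never looks at a
description.

\section{Structural Restrictions}

Example~\ref{ex:running} shows that the structure of an instance has to record
the types of its constraints.

\begin{definition}[Typed hypergraph]
The \emph{typed hypergraph} $H$ of an instance has the variables as vertices
and one edge for each constraint, namely its scope, labelled with its type.
Different constraints give different edges, even if their scopes are equal. An
edge is \emph{implicit} if it is propagated or checked. We write
$|H|=|V|+\sum_e|e|$. The \emph{incidence graph} of $H$ is the bipartite graph
joining each edge of $H$ to the vertices it contains.
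\end{definition}

\begin{definition}[Restricted problems]
Let $\cH$ be a class of typed hypergraphs and $\cC$ a catalogue. The problem
$\CSP(\cH,\cC)$ is to decide whether an instance has a solution, given that its
typed hypergraph is in $\cH$ and its implicit constraints are in $\cC$. In the
problem $\Tab(\cH)$ we are instead given some $H\in\cH$, the domains, and a
table for every edge, whatever its type.
\end{definition}

A problem is \emph{tractable} if it can be solved in polynomial time. It is
\emph{fixed-parameter tractable} (FPT) if the polynomial may be multiplied by a
computable function of $|H|$. The Exponential Time Hypothesis (ETH) says that
3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$. It implies
$\FPT\ne\Wone$.

A \emph{tree decomposition} of a hypergraph is a tree whose nodes carry sets of
vertices, called bags, such that each edge lies in a bag and the bags
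containing any one vertex form a non-empty subtree. For a function $b$ on sets
of vertices, the \emph{$b$-width} is the least value, over all tree
decompositions, of the maximum of $b$ on a bag. Taking $b(X)=|X|-1$ gives the
\emph{treewidth}. The \emph{submodular width} is the supremum of the $b$-width
over all monotone submodular $b$ with $b(\emptyset)=0$ and $b(e)\le1$ for every
edge $e$. We use two known results about tables.

\begin{theorem}[\cite{Freuder,Grohe}]\label{thm:grohe}
Consider instances with binary table constraints whose graph belongs to a class
$\mathcal G$. The problem is tractable if $\mathcal G$ has bounded treewidth.
It is $\Wone$-hard if $\mathcal G$ is recursively enumerable and has unbounded
treewidth.
\end{theorem}

\begin{theorem}[\cite{Marx}]\label{thm:marx}
If $\cH$ has bounded submodular width, then $\Tab(\cH)$ is FPT. If $\cH$ is
recursively enumerable and has unbounded submodular width, then $\Tab(\cH)$ is
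not FPT unless ETH fails.
\end{theorem}

Marx's hypergraphs have no types or repeated edges. This makes no difference:
tables with equal scopes can be intersected or duplicated, and a member of
$\cH$ with a given set of scopes can be found by enumerating $\cH$.

\section{Ears and Cuts}

Fix a typed hypergraph $H$. For an implicit edge $e$, let $G_e$ be the graph on
$V$ in which two distinct vertices are adjacent if some edge \emph{other than}
$e$ contains both. Let $\cT$ consist of the table edges together with one
singleton $\{v\}$ for each vertex. We regard $D(v)$ as the table of this
singleton.

\begin{definition}[Ear]
An \emph{ear} of a propagated edge $e$ is a path in $G_e$ that joins two
distinct vertices of $e$ and has no other vertex in $e$. An ear of a checked
edge $e$ is a single vertex of $e$.
\end{definition}

\begin{definition}[Ear number]
Given non-negative weights $\phi(Q)$ on a family of paths, the \emph{load} of
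$g\in\cT$ is $\sum_Q\phi(Q)\,|Q\cap g|$. A \emph{packing} for $e$ is a
weighting of its ears in which every member of $\cT$ has load at most $1$. Let
$\ear(e)$ be the largest total weight of a packing. The \emph{ear number}
$\ear(H)$ is the maximum of $\ear(e)$ over the implicit edges, or $0$ if there
are none.
\end{definition}

Implicit edges have no capacity limit, because a short description can allow
exponentially many assignments.

\begin{example}\label{ex:ears}
In Example~\ref{ex:running}, each ear of $C_0$ contains at least two variables
of $C_{n+1}$, and both variables of two binary tables. If $C_{n+1}$ is a table,
the ear number is $1/2$. If $C_{n+1}$ is propagated, it is $n/4$. This is
attained by giving weight $1/4$ to each ear $x_i,y_i,y_{i+1},x_{i+1}$, with
indices modulo $n$.
\end{example}

When the tables have small arity, the ear number has a simple description.

\begin{property}\label{prop:gallai}
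Suppose that every member of $\cT$ has at most $a$ vertices. Let $\tau(e)$ be
the least size of a set of vertices meeting all ears of $e$. Then
$\tau(e)/(2a)\le\ear(e)\le\tau(e)$.
\end{property}
\begin{proof}
The upper bound holds because each vertex has load at most $1$. Let $\nu$ be
the largest number of vertex-disjoint ears of $e$. Giving each of them weight
$1/a$ shows that $\ear(e)\ge\nu/a$. For a checked edge, $\tau(e)=\nu$. For a
propagated edge, $\tau(e)\le2\nu$ is Gallai's theorem on disjoint paths with
both ends in a given set~\cite{Gallai}.\qed
\end{proof}

In the rest of this section and the next, $k=\lceil\ear(H)\rceil$. We work with
the dual of the packing problem, as is usual for multiway cuts~\cite{GVY}.

\begin{lemma}\label{lem:dual}
For each implicit edge $e$ one can compute, in time polynomial in $|H|$,
rationals $s_e(g)\ge0$ for $g\in\cT$ with the following properties. Their sum
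is $\ear(e)$, and if
\[
x_e(v)=\sum_{g\in\cT:\,v\in g}s_e(g),
\]
then $\sum_{v\in Q}x_e(v)\ge1$ for every ear $Q$ of $e$.
\end{lemma}
\begin{proof}
These inequalities form the dual of the linear program defining $\ear(e)$. A
violated one can be found by shortest path computations, so the ellipsoid
method finds an optimal solution in polynomial time~\cite{GLS}.\qed
\end{proof}

Fix these numbers. The \emph{$e$-length} of a walk is the sum of $x_e$ over its
vertices, including both ends. For $u\in e$, the \emph{ball} $B_\rho(e,u)$ is
the set of vertices joined to $u$ by a path in $G_e$ of $e$-length less than
$\rho$. A non-empty ball contains $u$ and is connected in $G_e$.

\begin{lemma}\label{lem:balls}
For a fixed implicit edge $e$, the balls $B_{1/2}(e,u)$ are pairwise disjoint,
no edge other than $e$ meets two of them, and
$B_{1/2}(e,u)\cap e\subseteq\{u\}$. If $e$ is checked, they are all empty.
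\end{lemma}
\begin{proof}
If $e$ is checked, then $x_e(u)\ge1$ for all $u\in e$. If $e$ is propagated,
any failure gives a walk in $G_e$ of $e$-length less than $1$ between two
distinct vertices of $e$. Such a walk contains an ear, contrary to
Lemma~\ref{lem:dual}.\qed
\end{proof}

The next lemma gives the order in which we will treat the constraints. Its
proof uses the gap between the radii $1/4$ and $1/2$.

\begin{lemma}\label{lem:order}
One can compute in polynomial time an ordering $e_1,\dots,e_m$ of the implicit
edges such that each set
\[
U_i=\{u\in e_i: B_{1/4}(e_i,u)\text{ meets }e_j\text{ for some }j>i\}
\]
has at most $8k+1$ elements.
\end{lemma}
\begin{proof}
Let $F$ be a non-empty set of implicit edges. For $e\in F$ and $v\in e$, call
$(e,v)$ \emph{blocked} if $B_{1/4}(e,v)$ meets an edge of $F$ other than $e$.
We show that some $f\in F$ occurs in at most $8k+1$ blocked pairs. The ordering
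is then obtained by putting such an edge first, removing it from $F$, and
repeating.

We may assume that there is a blocked pair. Choose one, $(e,v)$, for which
$O=B_{1/2}(e,v)$ has the fewest vertices, and note that $v\in O$. Let
$f\in F\setminus\{e\}$ contain a vertex $y\in B_{1/4}(e,v)$.

By Lemma~\ref{lem:balls}, the edge $e$ meets at most one of the balls
$O_u=B_{1/2}(f,u)$. Consider a blocked pair $(f,u)$ for which $O_u$ avoids $e$.
We have $|O_u|\ge|O|$ by the choice of $(e,v)$, and $v\in O\setminus O_u$.
Hence there is a vertex $z\in O_u\setminus O$. Take an induced path $Q_u$ of
$G_f$ from $u$ to $z$ inside $O_u$. As it avoids $e$, it is also a path of
$G_e$.

In $G_e$ we can walk from $v$ to $y$ with $e$-length less than $1/4$, pass to
$u$ within $f$, and then follow $Q_u$ to $z$. Since $z\notin O$, the $e$-length
of $Q_u$ exceeds $1/4$. Every member of $\cT$ is a clique of $G_f$, so it
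contains at most two vertices of $Q_u$. Therefore
\[
\sum_{g\in\cT:\,g\cap O_u\ne\emptyset}s_e(g)\;>\;\frac18 .
\]
No member of $\cT$ meets two of the balls $O_u$, and $\sum_gs_e(g)\le k$. So
there are at most $8k$ such vertices $u$, in addition to the one whose ball may
meet $e$.\qed
\end{proof}

\begin{definition}[Cut and branch]
A set $Z\subseteq V$ is a \emph{cut} for an implicit edge $e$ if, for every
$u\in e\setminus Z$, the component of $G_e-Z$ containing $u$ is a subset of
$B_{1/4}(e,u)$. This component is the \emph{branch} at $u$.
\end{definition}

By Lemma~\ref{lem:balls}, the branches are disjoint, the branch at $u$ meets
$e$ only in $u$, and a cut for a checked edge contains the whole edge.

A cut may be large and may have many assignments that extend to solutions. We
get around this by allowing different solutions to use different cuts. The
ordering by scale and offset in the next proof is due to Marx~\cite{Marx}, who
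used it to round fractional separators against a submodular function. We
combine it with a counting argument for individual assignments, in the spirit
of the entropy bound of Grohe and Marx~\cite{GM}. This keeps the dependence on
$|H|$ polynomial.

\begin{lemma}\label{lem:cuts}
Take an instance with typed hypergraph $H$ whose domains and tables have at
most $N\ge2$ elements each, and let $e$ be an implicit edge. In time
$|H|^{O(1)}N^{O(k+1)}$, and without any calls, one can list at most
$(2|V|+1)N^{96k}$ pairs $(Z,\zeta)$, where $Z$ is a cut for $e$ and $\zeta$ is
an assignment of $Z$, such that every assignment of $V$ satisfying the table
constraints extends some $\zeta$ in the list.
\end{lemma}
\begin{proof}
Write $s=s_e$ and $x=x_e$. Adjacency and length refer to $G_e$ and $x$.

\smallskip\noindent\emph{The cuts.}
Let $r(v)$ be the least length of a path from a vertex of $e$ to $v$, and let
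$\ell(v)=r(v)-x(v)$. Both are infinite if there is no such path. We have
$\ell(u)=0$ for $u\in e$, and
\begin{equation}\label{eq:adjacent}
\ell(v)\le r(u)=\ell(u)+x(u)\qquad\text{whenever $u$ and $v$ are adjacent.}
\end{equation}
For $0<t\le1/4$ put $Z_t=\{v:\ell(v)<t\le r(v)\}$. There are at most $2|V|+1$
different sets of this form, and they are easy to list.

Each $Z_t$ is a cut. Indeed, if $u\in e\setminus Z_t$ then $r(u)<t$.
By~\eqref{eq:adjacent}, a neighbour outside $Z_t$ of a vertex with $r<t$ again
has $r<t$. So every vertex in the component of $u$ lies in some ball
$B_{1/4}(e,u')$. The component is connected and $u\in B_{1/4}(e,u)$, so
Lemma~\ref{lem:balls} forces $u'=u$.

\smallskip\noindent\emph{An ordering of the variables.}
Let $V^+$ be the set of vertices with $x(v)>0$ and $r(v)<\infty$. It contains
every $Z_t$. For $v\in V^+$, the \emph{scale} $h(v)$ is the integer power of
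two with $x(v)\le h(v)<2x(v)$. The \emph{offset} $o(v)\in[0,2h(v))$ is the
remainder of $\ell(v)$ modulo $2h(v)$. Order $V^+$ by decreasing scale and then
by increasing offset, breaking ties arbitrarily, and call this order $\prec$. A
subset of $V^+$ is \emph{closed} if it contains all earlier neighbours in $V^+$
of each of its vertices. Let $Y_t$ be the least closed set containing $Z_t$. We
claim that
\begin{equation}\label{eq:near}
v\in Y_t\quad\Longrightarrow\quad|t-\ell(v)|\le12\,x(v).
\end{equation}

If $v\in Y_t$, there is a path $v=v_0\prec v_1\prec\dots\prec v_j$ with
$v_j\in Z_t$. Split it into maximal runs of equal scale.
By~\eqref{eq:adjacent}, a step from a vertex of scale $h$ changes $\ell$ by
some $\delta\in[-h,h]$. If the step stays in the run, the offset does not
decrease. It therefore increases by $\delta$ when $\delta\ge0$, and by
$2h+\delta\ge|\delta|$ when $\delta<0$. So the steps inside the run change
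$\ell$ by at most $2h$ in total. The step leaving the run contributes at most
$h$. For the last run we use $|t-\ell(v_j)|\le x(v_j)\le h$ in place of that
step. The scale at least halves from one run to the next, so
$|t-\ell(v)|\le3h(v)(1+\frac12+\frac14+\cdots)\le12x(v)$, as claimed.

\smallskip\noindent\emph{Weights of assignments.}
Let $\cT^+$ consist of the $g\in\cT$ that have $s(g)>0$ and meet $V^+$. Each of
them is a clique and hence lies inside $V^+$. Let $\zeta$ be an assignment of a
closed set $Y$. For $v\in Y$ and $g\in\cT^+$ containing $v$, define
\[
p_g(v,\zeta)=
\frac{|\{\theta\in R_g:\theta(u)=\zeta(u)\text{ for all }u\in g\text{ with }u\preceq v\}|}
     {|\{\theta\in R_g:\theta(u)=\zeta(u)\text{ for all }u\in g\text{ with }u\prec v\}|},
\]
with $0/0=0$. All the variables mentioned are in $Y$, because $Y$ is closed.
Put
\[
p(v,\zeta)=\sum_{g\in\cT^+:\,v\in g}\frac{s(g)}{x(v)}\,p_g(v,\zeta),
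\qquad
\pi(\zeta)=\prod_{v\in Y}p(v,\zeta).
\]
The coefficients $s(g)/x(v)$ sum to $1$. Thus, once the earlier variables are
fixed, the values of $p(v,\zeta)$ over all choices of $\zeta(v)$ sum to at most
$1$. By induction along $\prec$, the weights $\pi(\zeta)$ of all assignments of
$Y$ sum to at most $1$.

Call $\zeta$ \emph{heavy} if $\pi(\zeta)\ge N^{-96k}$. A closed set has at most
$N^{96k}$ heavy assignments. Its initial segments are closed, and restricting
to an initial segment does not decrease $\pi$. So we can list the heavy
assignments by adding one variable at a time and discarding all extensions that
are not heavy. The numbers involved are rationals of polynomial length. Our
list consists of the pairs $(Z_t,\zeta|_{Z_t})$ with $\zeta$ a heavy assignment
of $Y_t$.

\smallskip\noindent\emph{The list is complete.}
Let $\sigma$ satisfy the table constraints. For $v\in V^+$ write $p_g(v)$ for
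$p_g(v,\sigma|_{V^+})$, which is positive, and put
$c(v)=-\log p(v,\sigma|_{V^+})\ge0$. For each $g\in\cT^+$ the product
$\prod_{v\in g}p_g(v)$ telescopes to $1/|R_g|$. By convexity of $-\log$,
\[
\sum_{v\in V^+}x(v)c(v)\le\sum_{g\in\cT^+}s(g)\sum_{v\in g}-\log p_g(v)
=\sum_{g\in\cT^+}s(g)\log|R_g|\le k\log N .
\]
Together with~\eqref{eq:near}, this gives
\[
\int_0^{1/4}\sum_{v\in Y_t}c(v)\,dt\;\le\;24\sum_{v\in V^+}x(v)c(v)\;\le\;24k\log N .
\]
Hence $\sum_{v\in Y_t}c(v)\le96k\log N$ for some $t\in(0,1/4]$. For this $t$
the assignment $\sigma|_{Y_t}$ is heavy, so $(Z_t,\sigma|_{Z_t})$ is in the
list.\qed
\end{proof}

\section{A Reduction to Tables}

We can now replace every implicit constraint by a short table, without changing
the hypergraph.

\begin{theorem}\label{thm:reduction}
There is an algorithm with the following behaviour. It takes an instance with
typed hypergraph $H$, whose domains and tables have at most $N\ge2$ elements
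each, and uses an oracle for $\Tab(\{H\})$. With $k=\lceil\ear(H)\rceil$, it
replaces each implicit constraint by a table of at most
\[
(2|V|+1)\,N^{104k+1}
\]
of its satisfying assignments. The new instance has a solution if and only if
the original one does. The running time is $|H|^{O(1)}N^{O(k+1)}$, not counting
the time spent answering calls and oracle queries.
\end{theorem}
\begin{proof}
Compute the ordering of Lemma~\ref{lem:order} and the lists of
Lemma~\ref{lem:cuts}. This is done once, from the original instance, so the
tables created later do not affect these bounds. We treat $e_1,\dots,e_m$ in
turn. Suppose that $e_1,\dots,e_{i-1}$ already carry tables, and write $e=e_i$
and $U=U_i$.

Take a pair $(Z,\zeta)$ from the list for $e$ and an assignment $\eta$ of
$U\setminus Z$. We define a box for $e$. For $u\in e\cap(Z\cup U)$, let $L(u)$
contain only the value given by $\zeta$ or $\eta$. For
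$u\in e\setminus(Z\cup U)$, let $A_u$ be the branch at $u$, and let $E_u$ be
the set of edges other than $e$ that meet $A_u$. Each edge in $E_u$ is a clique
of $G_e$, so it lies inside $A_u\cup Z$. It also carries a table, because
$A_u\subseteq B_{1/4}(e,u)$ and $u\notin U$. Let $L(u)$ be the set of values
taken at $u$ by those assignments of $A_u$ that, together with $\zeta$, satisfy
the constraints on all edges in $E_u$.

One oracle query decides whether $a\in L(u)$. Give every variable outside $A_u$
the one-element domain $\{*\}$. On each edge in $E_u$, keep the rows that agree
with $\zeta$ and replace their entries outside $A_u$ by $*$. On $e$, use the
single row with $a$ at $u$ and $*$ elsewhere. On every other edge, use the
single row of $*$'s. This is a table instance on $H$, and it has a solution
exactly when $a\in L(u)$.

If no $L(u)$ is empty, look for a member of $R_e$ in the box, and record one if
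it exists. When $e$ is propagated this takes at most $|e|$ calls. When $e$ is
checked we have $e\subseteq Z$, so the box is a single assignment and one call
suffices. After trying all choices of $(Z,\zeta)$ and $\eta$, replace the
constraint on $e$ by the table of recorded assignments. There are at most
$(2|V|+1)N^{96k}\cdot N^{8k+1}$ choices, which gives the bounds on size and
time.

The new table is a subset of $R_e$, so the replacement creates no solutions.
Conversely, let $\sigma$ be a solution before the replacement. It satisfies the
original tables, so it extends some $\zeta$ with $(Z,\zeta)$ in the list. Take
$\eta=\sigma|_{U\setminus Z}$. The corresponding box contains $\sigma|_e$, so
some $\theta$ in that box was recorded. For each $u\in e\setminus(Z\cup U)$,
overwrite $\sigma$ on $A_u$ by an assignment witnessing $\theta(u)\in L(u)$.
These branches are disjoint and avoid $Z\cup U$. The resulting assignment
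equals $\theta$ on $e$ and satisfies the constraints on each $E_u$. On every
remaining edge it agrees with $\sigma$. It is therefore a solution after the
replacement.\qed
\end{proof}

\begin{remark}[Optimisation]
The same proof handles costs. Suppose that each satisfying assignment of each
constraint has a rational cost, which is listed in a table or reported by a
call. Suppose also that a propagator can minimise this cost plus given unary
costs over a box, and that the oracle returns the optimum of a table instance.
Give $a\in L(u)$ the least total cost on $E_u$ of a witness for $a$, and record
a minimiser in each box. Overwriting with cheapest witnesses does not increase
the cost of $\sigma$, so each replacement preserves the optimum.
\end{remark}

\section{Lower Bounds}

We first show that the exponent in Theorem~\ref{thm:reduction} has the right
order on every hypergraph. The proof hides one solution where the propagator
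cannot detect it, as in the oracle lower bound for matroid parity~\cite{JK}. An
algorithm is \emph{black-box} if it learns about implicit constraints only
through calls.

\begin{theorem}\label{thm:calls}
Let $H$ be a typed hypergraph with $w=\ear(H)>0$. There is an integer $q\ge1$
such that the following holds for all $d\ge2$, with $N=d^q$. Every
deterministic black-box algorithm that decides all instances with typed
hypergraph $H$, and with domains and tables of size at most $N$, makes at least
$N^w$ calls on one of them.
\end{theorem}
\begin{proof}
Choose $e$ with $\ear(e)=w$ and a rational optimal packing for $e$, with common
denominator $q$. Multiplying by $q$ gives a family of $wq$ ears, with
repetitions, such that $\sum_Q|Q\cap g|\le q$ for every $g\in\cT$.

A value of the variable $v$ consists of one symbol from $\{1,\dots,d\}$ for
each of these ears that contains $v$. Call an assignment of a set of variables
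\emph{consistent} if, for each ear, all its symbols in that assignment are
equal. On each edge other than $e$, allow exactly the consistent assignments.
All domains and tables then have size at most $d^q$. These constraints hold
exactly when the symbol is constant along each ear. The restrictions of such
assignments to $e$ are the $d^{wq}=N^w$ consistent assignments of $e$.

In the instance $P_0$, the constraint on $e$ allows exactly the assignments
that are \emph{not} consistent. For each consistent assignment $\theta$ of $e$,
the instance $P_\theta$ allows $\theta$ as well. Then $P_0$ has no solution,
while every $P_\theta$ has one.

We claim that a call distinguishes $P_0$ from at most one $P_\theta$. This is
clear unless it is a call to a propagator for $e$. In that case each ear has
two ends in $e$, so distinct consistent assignments of $e$ differ in at least
two variables. If at most one of the sets $L(v)$ has several elements, the box
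contains at most one consistent assignment, and the claim follows. Otherwise,
each value of each variable occurs in two assignments in the box that differ in
just one variable. One of them is not consistent, so no value is removed in any
of our instances.

An algorithm making fewer than $N^w$ calls on $P_0$ therefore gives the same
answer on some $P_\theta$.\qed
\end{proof}

If $w>0$ then $w\ge1/2$, since an induced ear can be given weight $1/2$. The
oracle queries in Theorem~\ref{thm:reduction} can be answered by exhaustive
search, without calls. So for each fixed $H$ with $w>0$, the optimal exponent
of $N$ in the number of calls is $\Theta(w)$, with absolute constants.

The constraint hiding the solution above is artificial. To prove hardness with
automata, we need paths that place a small demand on the other implicit edges
as well.

\begin{definition}[Channel system]
Two sets $X,Y\subseteq V$ form a \emph{terminal pair} if they are two different
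implicit edges, or they partition one propagated edge, or they both equal one
checked edge. The one or two edges involved are \emph{terminal}. A
\emph{channel system} is a terminal pair together with a family of paths from
$X$ to $Y$, with non-negative rational weights, such that
\begin{enumerate}
\item each step of each path is assigned to a non-terminal edge containing both
of its vertices;
\item the steps assigned to any one edge have total weight at most $1$;
\item every member of $\cT$ has load at most $1$.
\end{enumerate}
A path may be a single vertex. The \emph{value} of the system is its total
weight.
\end{definition}

\begin{lemma}\label{lem:channels}
If $\lambda\ge1$ and $\ear(H)\ge4\lambda(\lambda+2)$, then $H$ has a channel
system of value at least $\lambda$.
\end{lemma}
\begin{proof}
Choose $e$ with $\ear(e)=\ear(H)$, and a rational optimal packing $\phi$ for
it. If $e$ is checked, then $\phi$ is a channel system with $X=Y=e$. Assume
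that $e$ is propagated. Let $H'$ be obtained from $H$ by declaring every edge
other than $e$ to be a table edge, and let $\cT'$ be its family of table edges
and singletons. The graph $G_e$ and the ears of $e$ are unchanged.

Suppose first that $\ear(H')\ge2\lambda$, and take a rational optimal packing
in $H'$. A random partition of $e$ separates the ends of any ear with
probability $1/2$. So some partition $(X,Y)$ separates ears of total weight at
least $\lambda$. Keep these, orient them from $X$ to $Y$, and assign each step
to any edge other than $e$ containing it. The weight of the steps assigned to
an edge is at most its load, so this is a channel system.

Now suppose that $\ear(H')<2\lambda$. Apply Lemmas~\ref{lem:dual}
and~\ref{lem:balls} to $H'$. We obtain weights $s$ on $\cT'$ with sum less than
$2\lambda$, a length function $x$, and balls $B_{1/2}(e,u)$ of which each
$g\in\cT'$ meets at most one. By taking shortcuts, we may assume that all ears
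used by $\phi$ are induced in $G_e$. Orient them arbitrarily. Let $Q^\circ$ be
the longest initial segment of $Q$ of length less than $1/2$, possibly empty,
and let $z_Q$ be the next vertex. This exists because $Q$ has length at least
$1$.

If $Q$ starts at $u$, then $Q^\circ\subseteq B_{1/2}(e,u)$. Hence, for each
$g\in\cT'$, all ears with $Q^\circ\cap g\ne\emptyset$ start at the same vertex.
It follows that
\begin{equation}\label{eq:light}
\sum_{Q:\,Q^\circ\cap g\ne\emptyset}\phi(Q)\le1\qquad\text{for all }g\in\cT'.
\end{equation}
An induced ear has at most two vertices in $g$, so
$\sum_Q\phi(Q)\sum_{v\in Q^\circ}x(v)\le2\sum_gs(g)<4\lambda$. Since $Q^\circ$
together with $z_Q$ has length at least $1/2$, we obtain
\[
\sum_{g\in\cT'}s(g)\sum_{Q:\,z_Q\in g}\phi(Q)=\sum_Q\phi(Q)\,x(z_Q)
\ge\frac{\ear(H)}2-4\lambda\ge2\lambda^2 .
\]
So for some $f\in\cT'$ the ears with $z_Q\in f$ have total weight greater than
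$\lambda$. This exceeds $1$, so $f\notin\cT$. Thus $f$ is an implicit edge of
$H$ other than $e$.

Keep these ears, stop each at its first vertex in $f$, and put $X=e$ and $Y=f$.
Assign each remaining step to an edge $g\ne e$ containing it. The step begins
in $Q^\circ\setminus f$, so $g\ne f$ and $g$ meets $Q^\circ$. An induced ear has
at most one step inside $g$. By~\eqref{eq:light}, the steps assigned to $g$ have
total weight at most $1$. The loads on $\cT$ have not increased, so we have a
channel system.\qed
\end{proof}

We now use the standard encoding of a clique by a matrix whose rows and columns
are checked separately, as in~\cite{Grohe}.

\begin{theorem}\label{thm:hard}
If $\cH$ is recursively enumerable and has unbounded ear number, and $\cC$ is
rich, then $\CSP(\cH,\cC)$ is $\Wone$-hard.
\end{theorem}
\begin{proof}
We reduce from the problem of deciding whether a graph $\Gamma$ on $n$ vertices
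has a clique of size $K$. Enumerate $\cH$ until Lemma~\ref{lem:channels} yields
a channel system of value at least $9K^6$. Clear denominators to obtain an
integer $q$ and a family of at least $9K^6q$ paths. Then
$\sum_Q|Q\cap g|\le q$ for all $g\in\cT$, and at most $q$ steps are assigned to
any edge.

Give each vertex of $X$ a uniformly random $X$-label in $\{1,\dots,K\}^2$, and
each vertex of $Y$ a uniformly random $Y$-label in the same set, all
independently. A path has \emph{index} $(i,j)$ if this is both the $X$-label of
its first vertex and the $Y$-label of its last. The number of paths with a
given index has mean $\mu\ge9K^2q$. At most $2q$ paths have the same first
vertex or the same last vertex as a given path, so the variance is at most
$2q\mu$. By Chebyshev's inequality, this number is below $\mu/2$ with
probability at most $8q/\mu<1/K^2$. Hence some labelling gives at least $q$
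paths of every index. Find one by exhaustive search, keep exactly $q$ paths of
each index, and discard the others. So far everything depends only on $K$.

Put $d=\lceil n^{2/q}\rceil$, so that $n^2\le d^q$ and $(d+1)^q\le3^qn^2$. Encode
the ordered pairs of vertices of $\Gamma$ by distinct words in
$\{1,\dots,d\}^q$. A value of the variable $v$ consists of one symbol from
$\{1,\dots,d\}$ for each kept path through $v$.

The constraint on a non-terminal edge requires, for each step assigned to it,
that the two variables of the step have the same symbol for that path. A table
edge has at most $d^q$ assignments altogether, so its table can be written out.
On an implicit edge we use an automaton that remembers its position and at most
$q$ symbols.

We define two more automata. The first reads $X$ grouped by label, taking the
labels $(i,j)$ row by row. From group $(i,j)$ it collects the $q$ symbols at
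the first vertices of the paths of that index. It decodes them as a pair
$(a_{ij},b_{ij})$, and rejects if the word encodes no pair. It checks that
$a_{ij}$ is constant in each row, that $a_{ii}=b_{ii}$, and that $a_{ij}$ is
adjacent to $b_{ij}$ when $i\ne j$. The second reads $Y$ column by column,
decodes pairs at the last vertices of the paths, and checks that $b_{ij}$ is
constant in each column. Each automaton remembers its position, one vertex of
$\Gamma$, and at most $q$ symbols.

If $X$ and $Y$ are different edges, these automata are their constraints. If
they partition a propagated edge, we run one automaton after the other. If they
equal a checked edge, we take the conjunction. In all cases the instance
belongs to $\CSP(\cH,\cC)$, and it is built in time $n^{O(1)}$ times a
computable function of $K$.

The non-terminal constraints say that the symbol is constant along each path.
In a solution, both automata therefore see the same pairs. These have the form
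$(a_i,a_j)$, where $a_1,\dots,a_K$ is a clique. Conversely, any clique gives a
solution of this form.\qed
\end{proof}

\section{The Tractable Classes}\label{sec:classification}

The two preceding sections separate the effect of implicit representation from
the difficulty that is already present with tables.

\begin{theorem}\label{thm:dichotomy}
Let $\cH$ be a recursively enumerable class of typed hypergraphs, and let $\cC$
be an efficient rich catalogue.
\begin{enumerate}
\item Assume $\FPT\ne\Wone$. Then $\CSP(\cH,\cC)$ is tractable if and only if
$\cH$ has bounded ear number and $\Tab(\cH)$ is tractable. The same holds with
``FPT'' in place of ``tractable''.
\item Assume ETH. Then $\CSP(\cH,\cC)$ is FPT if and only if $\cH$ has bounded
ear number and bounded submodular width.
\end{enumerate}
The ``if'' directions need only the assumption that $\cC$ is efficient.
\end{theorem}
\begin{proof}
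If the ear number is bounded and $\cC$ is efficient, then
Theorem~\ref{thm:reduction}, followed by one more query, is a polynomial-time
Turing reduction to $\Tab(\cH)$ that preserves the hypergraph. If the ear
number is unbounded, Theorem~\ref{thm:hard} applies. Also, $\Tab(\cH)$ reduces
to $\CSP(\cH,\cC)$ in polynomial time by Example~\ref{ex:regular}, again
preserving the hypergraph. This proves the first statement. The second follows
from it and Theorem~\ref{thm:marx}.\qed
\end{proof}

When the tables have bounded arity, and in particular when there are none, the
polynomial-time cases have a purely combinatorial description.

\begin{theorem}\label{thm:gac}
Let $\cH$ be a recursively enumerable class of typed hypergraphs whose table
edges have bounded size, and let $\cC$ be an efficient rich catalogue. If
$\FPT\ne\Wone$, then the following are equivalent.
\begin{enumerate}
\item $\CSP(\cH,\cC)$ is tractable.
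\item $\CSP(\cH,\cC)$ is FPT.
\item The incidence graphs of $\cH$ have bounded treewidth, and there is a
constant $c$ such that, for each implicit edge, some set of at most $c$
vertices meets all its ears.
\end{enumerate}
\end{theorem}
\begin{proof}
By Property~\ref{prop:gallai}, the constant $c$ exists exactly when the ear
number is bounded.

Assume (3). A table instance can be written as a binary instance on its
incidence graph, with one new variable for each table that ranges over its
rows. So $\Tab(\cH)$ is tractable by Theorem~\ref{thm:grohe}, and (1) follows
from Theorem~\ref{thm:dichotomy}. Clearly (1) implies (2).

Assume (2). The ear number is bounded by Theorem~\ref{thm:hard}. Suppose that
the incidence graphs have unbounded treewidth. By the excluded grid
theorem~\cite{RS} they contain subdivisions of arbitrarily large walls. So
their subgraphs of maximum degree at most three form a recursively enumerable
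class $\mathcal G$ of unbounded treewidth.

Given a binary instance on $J\in\mathcal G$, find $H\in\cH$ whose incidence
graph contains $J$. For a vertex $v$ of $H$ that belongs to $J$, let its new
domain consist of the assignments to $v$ and its neighbours in $J$ that satisfy
the binary constraints at $v$. If this set is empty, the given instance has no
solution. Give all other vertices one-element domains. On each edge $g$ of $H$,
require that the neighbours of $g$ in $J$, if any, agree on the value of $g$.
This condition involves at most three variables. It is therefore a \Reg\
constraint of polynomial size, and also a table of polynomial size when $|g|$
is bounded. The new instance has a solution exactly when the given one does.
By Theorem~\ref{thm:grohe}, $\CSP(\cH,\cC)$ is $\Wone$-hard, contrary
to (2).\qed
\end{proof}

Our algorithms are black-box, and any black-box algorithm applies to every
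efficient catalogue. So the same classification holds when calls are the only
operation available. Taking all edges to be propagated answers the question of
Green and Jefferson~\cite{GJ} for GAC propagators. In that case the second
condition in (3) says that each constraint can be taken off all cycles of the
incidence graph by deleting a bounded number of variables. Different
constraints may use different variables.

\begin{example}
If all edges are tables, the ear number is $0$ and
Theorem~\ref{thm:dichotomy}(2) becomes Marx's theorem. If all edges are
checked, the ear number is the largest arity. The two versions of
Example~\ref{ex:running} both have incidence treewidth two, and by
Example~\ref{ex:ears} they fall on opposite sides of
Theorem~\ref{thm:dichotomy}.
\end{example}

\section{Summary and Future Work}

We have shown that one parameter controls the price of giving constraints by
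GAC propagators or checks instead of tables. With bounded ear number, every
polynomial-time or fixed-parameter algorithm for the table instances on a class
of hypergraphs extends to all efficient catalogues. With unbounded ear number,
black-box algorithms need more than polynomially many calls. For recursively
enumerable classes and efficient rich catalogues, this gives a polynomial-time
dichotomy when tables have bounded arity, assuming $\FPT\ne\Wone$, and a
fixed-parameter dichotomy in general, assuming ETH.

These results also show when the nature of the constraints must be used. The
tractable class of~\cite{CJTZ} contains cardinality constraints that share
arbitrarily many variables. Viewed as propagated constraints, they have
unbounded ear number, so that class is not a special case of ours. By
Theorem~\ref{thm:calls}, its tractability cannot be explained by structure and
propagation alone.

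Three questions seem natural. The exponent in the number of calls lies between
$\ear(H)$ and $104\lceil\ear(H)\rceil+1$, and we do not know its exact value.
Our hardness reductions use large domains, and we have not classified running
times over a fixed domain. Finally, the reduction preserves solvability and
optimal cost but discards solutions, so counting them would need a different
argument.

\end{document}
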